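# Optimal tracking rates for resource allocation in open multi-agent systems with complete topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the smallest steady-state optimality gap per agent that can be guaranteed when $n$ agents share $d$ resources through uniformly random pairwise meetings. Each agent has meetings at rate $1$ and is replaced at rate $\rho$. Its cost is an arbitrary convex operating cost on the unit ball plus a linear imbalance penalty, so no smoothness or strong convexity is assumed. For small $\rho$ and $n\ge\rho^{-6}$, the optimal gap has order $\rho\log(1/\rho)$ for one resource, $\rho^{2/3}\log^{1/3}(1/\rho)$ for two, and $\rho^{1/2}$ for three or more. The lower bounds hold even for centralized online algorithms. The upper bounds are attained by an always-feasible distributed algorithm that uses a common clock, the value of $\rho$, and function-valued messages. We also show that Random Coordinate Descent, with any constant step size, misses the optimal rate by a power of $\rho$ in every dimension.

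## I. Introduction

A group of $n$ agents with costs $f_i:\mathbb R^d\to\mathbb R$ has to share a budget $b\in\mathbb R^d$ of $d$ resources:

$$
\min_{x_1,\dots,x_n}\ \sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\qquad \sum_{i=1}^n x_i=b. \tag{1}
$$

Exchanges driven by differences of marginal costs solve this problem without ever violating the constraint [4]. The Random Coordinate Descent (RCD) algorithm [5] needs only one random pair of agents at a time.

In an open system, agents are replaced while the algorithm runs, and the solution has to be tracked. Monnoyer de Galland, Vizuete, Hendrickx, Frasca and Panteley [1] analyzed RCD in this setting, for one resource on a complete graph. Their bounds rest on how far a replacement can move the minimizer, and they deteriorate with $n$ and with the condition number $\kappa$ of the costs. They left open both the tightness of the bounds and the case of several resources.

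We ask how well *any* pairwise algorithm can track the solution in a large system when nothing is assumed about conditioning. We use convex Lipschitz costs with bounded operating sets (Assumption 1) and measure the long-run cost gap per agent. Let $\rho$ be the ratio of an agent's replacement rate to its meeting rate. For small $\rho$ and $n\ge\rho^{-6}$, we prove that the best worst-case gap is within absolute constant factors of

$$
\Phi_d(\rho)=
\begin{cases}
\rho\,\log(1/\rho), & d=1,\\
\rho^{2/3}\log^{1/3}(1/\rho), & d=2,\\
\rho^{1/2}, & d\ge 3.
\end{cases} \tag{2}
$$

Theorem 1 gives the upper bound, for synchronized agents that know $\rho$ and can exchange functions. Theorem 2 gives the lower bound, for all online algorithms. Theorem 3 shows that the worst-case gap of RCD with a constant step size is at least of order $\rho^{1/2}$ for $d=1$ and $\rho^{1/3}$ for $d\ge2$.

The three regimes have a geometric explanation. A few replacements may move the minimizer a long way, but they move it very little in the direction in which the Lagrange multiplier changes. The large displacements therefore lie close to a subspace of dimension $d-1$.

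- For $d=1$, there are no large displacements.
- For $d=2$, they are nearly collinear, so two agents that must move in opposite directions can trade directly.
- For $d\ge3$, they may require three parties, and resources must then be held temporarily by agents that do not want them.

### A. State of the art

The guarantee of [1] requires fewer than one replacement per $(n-1)\kappa$ updates. Its extension [2] covers general graphs and several resources, with bounds that still depend on $\kappa$. Both concern the distance to the minimizer. The result closest to ours is [3], which bounds the cost gap of RCD by $O(\rho\beta\kappa)$ per agent, for scalar, $\beta$-smooth, strongly convex costs and a different departure rule. That bound is better than (2) as $\rho\to0$ with fixed conditioning, but it gives no guarantee uniform in $\kappa$. Quadratic allocation with temporal coupling in open networks is treated in [6].

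For consensus optimization in open systems, [7], [8] study stability and tracking, and [9] treats Lipschitz costs against a fixed comparator. Lower bounds valid for all algorithms were obtained for average consensus in [10]. They reflect a lack of information, whereas ours hold under full information and come from the way resources travel. In economics, random meetings with changing preferences are a standard model of trade in one asset [11], and the gap between pairwise and global optimality for several goods is classical [12]. To our knowledge, the rates (2) are new.

Several of our tools are borrowed: pairwise averaging [13], the self-normalizing weights of push-sum [14], periodic restarts [15], and weak duality with adapted multipliers [16]. Nearly parallel flat directions were used in [7] to produce a large displacement of a minimizer.

## II. Problem statement

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\Pi_r$ be the projection onto $rB$. For $z\in(\mathbb R^d)^n$ we write

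$$
\operatorname{av}(z)=\frac1n\sum_i z_i,\qquad |z|_1=\frac1n\sum_i\|z_i\|,\qquad |z|_2^2=\frac1n\sum_i\|z_i\|^2 .
$$

For a nonnegative function $F$ of time, $\overline F=\limsup_{H\to\infty}\frac1H\int_0^HF(t)\,dt$. The *drift* of a process is its conditional expected rate of change. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $d$ or $\rho$.

### A. Resource allocation problem

We measure allocations from the equal share $b/n$. The feasible set is then $S=\{x:\operatorname{av}(x)=0\}$, and the system starts at $x(0)=0$.

**Assumption 1.** Every local cost has the form

$$
f_i(x)=\min_{y\in B}\{g_i(y)+\|x-y\|\},
$$

where $g_i:B\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

An agent thus selects an operating point $y$ and pays a unit penalty on the imbalance $x-y$. Capacity limits on the operating point are encoded by infinite values of $g_i$. Each $f_i$ is convex and $1$-Lipschitz. Every convex $1$-Lipschitz function on $B$ is the restriction of such a cost, and the class contains the distance to any nonempty closed convex subset of $B$.

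For a population $f=(f_1,\dots,f_n)$, the gap per agent at $x\in S$ is

$$
G_f(x)=\frac1n\sum_i f_i(x_i)-\min_{x'\in S}\frac1n\sum_i f_i(x_i').
$$

### B. Meetings and function replacement

**Assumption 2.** Each pair of agents meets at rate $1/(n-1)$, and each agent is replaced at rate $\rho$, according to independent Poisson clocks. A newcomer takes over the label and the allocation of its predecessor, and brings its own cost.

The resulting sequence of events is that of [1], with $2\rho$ replacements per update on average. A *replacement rule* specifies the initial costs and the costs of newcomers. It may depend on the whole past, but not on future events. We write $f^t$ for the population at time $t$, set $G(t)=\mathbb E\,G_{f^t}(x(t))$, and measure performance by $\overline G$.

**Assumption 3.** We have $\rho\le\rho_0$, where $\rho_0>0$ is a sufficiently small absolute constant, and $n\ge\rho^{-6}$.

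### C. Pairwise algorithms

An *algorithm* decides, at each meeting, on a transfer between the two agents involved. Allocations change in no other way, so $x(t)\in S$ at all times. The decision may be randomized and may use the entire history of the system, including all current costs, but no future events.

An algorithm is *distributed* if each agent knows only $\rho$, the time, its own cost and allocation, and what it has learned at its own meetings. A newcomer inherits no memory. As in [10], message sizes and local computations are unrestricted.

## III. Regularized minimizers and pairwise averaging

We first consider a fixed population. For $\lambda\in B$, the *reduced cost* of agent $i$ is

$$
\ell_{f_i,\lambda}(x)=f_i(x)-\langle\lambda,x\rangle-\min_{y\in B}\{g_i(y)-\langle\lambda,y\rangle\}.
$$

It is nonnegative because $\|x-y\|\ge\langle\lambda,x-y\rangle$. It is also convex and $2$-Lipschitz, and it vanishes at the minimizing $y\in B$. Hence it is at most $6$ on $2B$. On $S$, the average reduced cost differs from $G_f$ by a constant. Evaluating at a minimizer of (1) shows that

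$$
G_f(x)\le\frac1n\sum_i\ell_{f_i,\lambda}(x_i)\qquad(x\in S,\ \lambda\in B). \tag{3}
$$

Since (1) may have many minimizers, we select an approximate one by regularization. For $\lambda\in\mathbb R^d$, let

$$
y_i(\lambda)=\operatorname*{arg\,min}_{y\in B}\Big\{g_i(y)+\frac\rho2\|y\|^2-\langle\lambda,y\rangle\Big\},\qquad
\chi(\lambda)=\rho\lambda+\frac{\lambda-\Pi_1\lambda}{\rho}.
$$

We call $\xi_i=y_i+\chi$ the *response map* of agent $i$. The map $y_i$ is the gradient of the conjugate of a $\rho$-strongly convex function, so it is monotone and $(1/\rho)$-Lipschitz. The map $I-\Pi_1$ is monotone and $1$-Lipschitz. Thus $\xi_i$ is $\rho$-strongly monotone and $(3/\rho)$-Lipschitz, and $\sum_i\xi_i$ has a unique zero $\lambda^*$. The *regularized minimizer* is the point $x^*\in S$ given by $x_i^*=\xi_i(\lambda^*)$.

**Proposition 1.** Under Assumption 1, let $\lambda=\Pi_1\lambda^*$. Then $\|x_i^*\|\le2$ and $\ell_{f_i,\lambda}(x_i^*)\le4\rho$ for every $i$. Moreover,

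$$
\frac1n\sum_i\ell_{f_i,\lambda}(x_i)\le G_f(x)+4\rho\qquad(x\in S). \tag{4}
$$

*Proof.* Write $y_i$ and $\chi$ for the values at $\lambda^*$. Since $\chi=-\operatorname{av}(y)\in B$, we have $\|x_i^*\|\le2$. The two terms of $\chi$ are nonnegative multiples of $\lambda^*$, so $\|\lambda^*-\lambda\|\le\rho$.

If $\|\lambda^*\|\ge1$, then $\|\chi\|=\langle\lambda,\chi\rangle$. Otherwise $\|\chi\|\le\rho$ and $\langle\lambda,\chi\rangle\ge0$. In both cases, $f_i(x_i^*)\le g_i(y_i)+\|\chi\|$ gives

$$
f_i(x_i^*)-\langle\lambda,x_i^*\rangle\le g_i(y_i)-\langle\lambda,y_i\rangle+\rho .
$$

By the definition of $y_i$, every $y\in B$ satisfies

$$
g_i(y_i)-\langle\lambda,y_i\rangle\le g_i(y)-\langle\lambda,y\rangle+\rho/2+2\rho .
$$

Together these bound the reduced cost by $4\rho$. The constant difference between the two sides of (3), evaluated at $x^*$, is then at most $4\rho$, which is (4). ∎

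We say that $z(t)$ is *averaged* if each meeting of $i$ and $j$ replaces both $z_i$ and $z_j$ by their mean. Averaging preserves $\operatorname{av}(z)$ and increases neither $|z|_1$ nor $|z|_2$. A meeting lowers $|z|_2^2$ by $\|z_i-z_j\|^2/(2n)$. Summing over pairs, meetings contribute at most

$$
-\tfrac12\big(|z|_2^2-\|\operatorname{av}(z)\|^2\big) \tag{5}
$$

to the drift of $|z|_2^2$.

**Proposition 2.** Under Assumption 2, let $z$ be averaged, with $\operatorname{av}(z(0))=0$. Then $\mathbb E|z(t)|_2^2\le e^{-t/2}|z(0)|_2^2$. If $z_i$ is also reset to $0$ at each replacement of $i$, then

$$
\mathbb E|z(t)|_2^2\le\Big(e^{-t/2}+\frac1{2n}\Big)|z(0)|_2^2 .
$$

*Proof.* The first claim follows from (5). Resets do not increase $|z|_2$, and they give $\|\operatorname{av}(z)\|^2$ the drift $-2\rho\|\operatorname{av}(z)\|^2+\rho|z|_2^2/n$. Hence $\mathbb E\|\operatorname{av}(z)\|^2\le|z(0)|_2^2/(2n)$ at all times. Inserting this in (5) gives the second claim. ∎

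## IV. Tracking in open system

### A. Impact of replacements on the minimizer

The next result plays the role of the displacement bounds of [1], [2]. It controls only one component of the displacement, but it involves no condition number. It also shows that agents can cover their displacements at different speeds at little cost.

**Proposition 3.** Let three populations $f^{(1)},f^{(2)},f^{(3)}$ satisfy Assumption 1 and coincide outside a set of $\nu n$ labels. Let $x^{(1)},x^{(2)}$ be the regularized minimizers of the first two, and let $\Delta=x^{(2)}-x^{(1)}$.

(a) There is a unit vector $w$ such that $\frac1n\sum_i|\langle w,\Delta_i\rangle|\le8\nu$.

(b) Let $a_i=x_i^{(1)}+\theta_i\Delta_i$, with arbitrary $\theta_i\in[0,1]$. Then every $x\in S$ satisfies

$$
G_{f^{(3)}}(x)\le2|x-a|_1+12\rho+12\nu .
$$

*Proof.* (a) Let $w$ be the direction in which $\lambda^*$ changes, or any unit vector if it does not change. By monotonicity of the response maps, $\langle w,\Delta_i\rangle\ge0$ for every unchanged agent. For the others, $\langle w,\Delta_i\rangle\ge-4$. These $n$ numbers sum to zero, so their absolute values sum to at most $8\nu n$.

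(b) Apply (3) to $f^{(2)}$ with the projected multiplier of $f^{(1)}$. Proposition 1 gives $G_{f^{(2)}}(x^{(1)})\le4\rho+6\nu$.

Now use the projected multiplier of $f^{(2)}$. The average reduced cost of $f^{(2)}$ is at most $8\rho+6\nu$ at $x^{(1)}$ by (4), and at most $4\rho$ at $x^{(2)}$. A nonnegative convex function on a segment is bounded by the sum of its endpoint values, so the average at $a$ is at most $12\rho+6\nu$. Passing to $f^{(3)}$ adds at most $6\nu$, and passing from $a$ to $x$ adds at most $2|x-a|_1$. We conclude with (3). ∎

### B. A distributed algorithm

Set

$$
\tau=12\log\frac1\rho,\qquad
T=\begin{cases}0,&d=1,\\(\tau/\rho)^{1/3},&d=2,\\\rho^{-1/2},&d\ge3,\end{cases}
\qquad P=T+2\tau,\qquad\varepsilon=\rho P .
$$

Epoch $k\ge0$ is the interval $[kP,(k+1)P)$. Agent $i$ stores a map $\zeta_i$, a target $\hat x_i$ and a remaining displacement $r_i$. A newcomer sets all three to zero. Each epoch has three phases.

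1. **Estimation (length $\tau$).** Each agent starts with $\zeta_i=\xi_i$, and these maps are averaged at meetings. No resource moves. At the end, an agent present since the start of the epoch computes the zero $\lambda_i$ of $\zeta_i$ and sets $\hat x_i=\Pi_2\xi_i(\lambda_i)$. The other agents keep $\hat x_i=0$.

2. **Barter (length $T$).** If $d\ne2$, nothing happens. If $d=2$, each agent starts with $r_i=\Pi_4(\hat x_i-x_i)$. Two agents that meet trade whenever $\langle r_i,r_j\rangle<0$. With $p_i=r_i/\|r_i\|$ and $\sigma=\min\{\|r_i\|,\|r_j\|\}$, agent $i$ performs

$$
r_i\leftarrow r_i-\sigma p_i,\qquad x_i\leftarrow x_i+\frac\sigma2(p_i-p_j), \tag{6}
$$

   and agent $j$ performs the symmetric update.

3. **Clearing (length $\tau$).** Let $u_i=x_i-\hat x_i$. At a meeting, $i$ transfers $(u_i-u_j)/2$ to $j$, so that $u$ is averaged.

Assumptions 1–3 are in force for the rest of this section. We denote by $x^k$ the regularized minimizer of $f^{kP}$.

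**Proposition 4.** At every time $t$ of epoch $k$ from the end of the estimation phase on, $\mathbb E|\hat x(t)-x^k|_1\le C\varepsilon$.

*Proof.* Condition on the history at time $kP$, and let $\xi_j$ and $\lambda^*$ refer to $f^{kP}$. At the end of the estimation phase, $\zeta_i$ is a nonnegative combination of the $\xi_j$ with total weight $\omega_i\le1$. It is therefore $\omega_i\rho$-strongly monotone. An agent that was not replaced has $\omega_i>0$, so $\lambda_i$ is well defined. Since $\mathbb E\operatorname{av}(\omega)=e^{-\rho\tau}$, the expected fraction of agents with $\omega_i<1/2$ is at most $2\rho\tau$.

The vectors $z_i=\zeta_i(\lambda^*)$ start from $x^k\in S$ and are averaged with resets. Proposition 2 and Assumption 3 give $\mathbb E|z|_2^2\le6\rho^6$ at the end of the phase. If $\omega_i\ge1/2$ and $i$ is not replaced during the epoch, then

$$
\|\hat x_i-x_i^k\|\le\frac3\rho\|\lambda_i-\lambda^*\|\le\frac6{\rho^2}\|z_i\| .
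$$

Every other agent has error at most $4$. The expected average error is thus at most $6\sqrt6\,\rho+4(2\rho\tau+\varepsilon)$. ∎

**Proposition 5.** If the clearing phase of epoch $k$ starts at time $s$, then for $s\le t\le s+\tau$,

$$
\mathbb E|x(t)-x^k|_1\le\min\big\{\mathbb E|x(s)-x^k|_1,\ Ce^{-(t-s)/4}\big\}+C\varepsilon . \tag{7}
$$

In particular, for every $k\ge1$,

$$
\mathbb E|x(kP)-x^{k-1}|_1\le C\varepsilon . \tag{8}
$$

*Proof.* We first bound $V=|u|_2^2$ uniformly over epochs. During clearing, $\|\operatorname{av}(u)\|\le2$, and a replacement changes one $u_i$ by at most $2$. By (5), the drift of $V$ is at most

$$
-\tfrac12(V-4)+\rho(V+8)\le-V/4+4 .
$$

Between two clearing phases, $x_i$ and $\hat x_i$ each change by at most $4$. Therefore

$$
\mathbb EV(s+P)\le2\big(\rho^3\,\mathbb EV(s)+16\big)+128 .
$$

Since $V\le36$ at the start of the first clearing phase, we obtain $\mathbb E|x(s)-x^k|_2^2\le C$ in every epoch.

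Let $A$ be the product of the averaging matrices of the meetings in $(s,t]$, and let $\delta=\hat x-x^k$. Then

$$
x(t)-x^k=A\big(x(s)-x^k\big)+\big(u(t)-Au(s)\big)+\delta(t)-A\delta(s).
$$

The second term is the sum of the jumps caused by replacements, each averaged afterwards. Its expected $|\cdot|_1$-norm is at most $2\rho\tau$. The last two terms contribute $C\varepsilon$ by Proposition 4. For the first term, we use either that averaging does not increase $|\cdot|_1$, or Proposition 2, which applies because $x(s)-x^k\in S$. This proves (7), and (8) follows from $e^{-\tau/4}=\rho^3$. ∎

**Proposition 6.** Let $d=2$ and $k\ge1$. At every time $t$ of the barter phase of epoch $k$, there are points $a_i(t)$ on the segments $[x_i^{k-1},x_i^k]$ such that $\mathbb E|x(t)-a(t)|_1\le C\varepsilon$. At the end $s$ of that phase,

$$
\mathbb E|x(s)-x^k|_1\le16/T+C\varepsilon . \tag{9}
$$

*Proof.* Let $\Delta=x^k-x^{k-1}$, and let $r^0$ be the initial value of $r$. Let $\nu$ be the fraction of labels replaced during epochs $k-1$ and $k$, so that $\mathbb E\nu\le2\varepsilon$. Since $\Delta_i\in4B$, Proposition 4 and (8) give $\mathbb E|r^0-\Delta|_1\le C\varepsilon$.

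*Step 1: trades keep the agents near their segments.* In (6), each participant moves by its intended step minus the mismatch $\sigma(p_i+p_j)/2$. Let $w$ be the vector of Proposition 3(a). For unit vectors in the plane with negative inner product,

$$
\|p_i+p_j\|^2=2(1+\langle p_i,p_j\rangle)\le2(1-\langle p_i,p_j\rangle^2)=2\det(p_i,p_j)^2 .
$$

Expanding the determinant in the basis $(w,w^\perp)$ gives

$$
\|p_i+p_j\|\le\sqrt2\,\big(|\langle w,p_i\rangle|+|\langle w,p_j\rangle|\big).
$$

An agent uses the same direction $p_i$ in all its trades, and their lengths sum to at most $\|r_i^0\|$. Hence

$$
\Gamma:=\frac1n\sum_{\text{trades}}\sigma\|p_i+p_j\|\le\frac{\sqrt2}n\sum_i|\langle w,r_i^0\rangle|\le\sqrt2\,\big(8\nu+|r^0-\Delta|_1\big),
$$

and $\mathbb E\Gamma\le C\varepsilon$. Write the sum of the intended steps of $i$ up to time $t$ as $\theta_ir_i^0$ with $\theta_i\in[0,1]$, and set $a_i=x_i^{k-1}+\theta_i\Delta_i$. Then

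$$
|x(t)-a(t)|_1\le|x(kP)-x^{k-1}|_1+|r^0-\Delta|_1+\Gamma ,
$$

which proves the first claim.

*Step 2: most of the displacement is traded.* Let $R=|r|_1$. We have $r_i=(1-\theta_i)r_i^0$ unless $i$ was replaced, and $\operatorname{av}(\Delta)=0$. Thus

$$
\|\operatorname{av}(r)\|\le|r^0-\Delta|_1+\Gamma+4\nu ,
$$

which has expectation at most $C\varepsilon$. A trade lowers $R$ by $2\sigma/n$, with $\sigma\ge|\langle r_i,r_j\rangle|/4$, and replacements do not increase $R$. So $R$ decreases at expected rate at least

$$
\frac1{4n^2}\sum_{i,j}\max\{0,-\langle r_i,r_j\rangle\}
=\frac18\Big(\frac1{n^2}\sum_{i,j}|\langle r_i,r_j\rangle|-\|\operatorname{av}(r)\|^2\Big). \tag{10}
$$

The $2\times2$ matrix $Q=\frac1n\sum_{r_i\ne0}r_ir_i^\top/\|r_i\|$ has trace $R$, and

$$
\frac1{n^2}\sum_{i,j}|\langle r_i,r_j\rangle|\ge\operatorname{tr}(Q^2)\ge R^2/2 .
$$

Since (10) is nonnegative, it is at least $\frac1{16}(R-\sqrt2\|\operatorname{av}(r)\|)_+^2$. Jensen's inequality yields

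$$
\frac d{dt}\mathbb ER\le-\tfrac1{16}(\mathbb ER-C\varepsilon)_+^2 ,
$$

and therefore $\mathbb ER(s)\le16/T+C\varepsilon$. Finally, $|a-x^k|_1\le R+|r^0-\Delta|_1+4\nu$. Together with Step 1, this gives (9). ∎

### C. Tracking rate

**Theorem 1.** Under Assumptions 1–3, the distributed algorithm of Section IV-B satisfies $\overline G\le C\,\Phi_d(\rho)$ for every $d\ge1$ and every replacement rule.

*Proof.* The first epoch does not affect $\overline G$. For $t$ in epoch $k\ge1$, apply Proposition 3(b) to $f^{(k-1)P}$, $f^{kP}$ and $f^t$, for which $\mathbb E\nu\le2\varepsilon$.

Before clearing, take $a=x^{k-1}$ while no resource moves, and $a=a(t)$ during barter when $d=2$. By (8) and Proposition 6, $G(t)\le C\varepsilon$. During clearing, take $a=x^k$ to obtain

$$
G(t)\le2\,\mathbb E|x(t)-x^k|_1+C\varepsilon .
$$

If $d=1$, Proposition 3(a) reads $|x^k-x^{k-1}|_1\le8\nu$. By (8), the first entry of the minimum in (7) is then at most $C\varepsilon$. Hence $\overline G\le C\rho\tau$.

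If $d=2$, inserting (9) in (7) and using $\tau\le T$ gives

$$
\overline G\le C\Big(\rho T+\frac\tau{T^2}\Big)\le C\rho^{2/3}\tau^{1/3}.
$$

If $d\ge3$, the second entry of the minimum in (7) has bounded integral over the phase. Hence $\overline G\le C(\rho P+1/P)\le C\rho^{1/2}$. ∎

The condition $n\ge\rho^{-6}$ was used only in Proposition 4, to absorb the term $1/(2n)$ caused by resets. If newcomers may inherit $\zeta_i$, that term disappears and Theorem 1 holds for every $n\ge2$.

## V. Tightness analysis

All instances below have $f_i=\operatorname{dist}(\cdot,Y_i)$, where $Y_i\subseteq B$ is a point or a segment. From now on, $y_i$ denotes the projection of $x_i$ onto $Y_i$, and

$$
u_i=x_i-y_i,\qquad M(t)=\mathbb E|u(t)|_1 .
$$

Thus $M$ is the expected cost per agent. The expected optimal cost per agent will always be at most $n^{-1/2}\le\rho^3$, so that

$$
\overline G\ge\overline M-\rho^3 . \tag{11}
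$$

We may assume $\overline M<\infty$.

### A. Test prices

An *$(L,K)$-test price* is a family of adapted, right-continuous, piecewise Lipschitz processes $\varphi_i(t)\in\mathbb R^d$ that jump only at events and have three properties.

1. $\|\varphi_i(t)\|\le L$ at all times.
2. $\varphi_i(t)=\varphi_j(t)$ whenever $i$ and $j$ meet at time $t$.
3. The *variation rate* of each $\varphi_i$ never exceeds $K$. This rate is its speed between events, plus the sum over possible events of their rate times the largest jump they can currently cause.

Test prices are a device for the proof and play no part in the algorithm. They show that operating points cannot move quickly unless imbalances are large.

**Proposition 7.** For every algorithm, every $(L,K)$-test price and all $t\ge0$, $T>0$,

$$
\Big|\frac1n\,\mathbb E\sum_i\int_{(t,t+T]}\langle\varphi_i,dy_i\rangle\Big|
\le L\big(M(t)+M(t+T)\big)+K\int_t^{t+T}M , \tag{12}
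$$

where $\varphi_i$ is evaluated just after each event.

*Proof.* The product rule gives

$$
d\langle\varphi_i,u_i\rangle=\langle u_i^-,d\varphi_i\rangle+\langle\varphi_i,dx_i\rangle-\langle\varphi_i,dy_i\rangle ,
$$

where $u_i^-$ is the left limit. After summation over $i$, the terms in $dx_i$ cancel, because two agents that meet have opposite increments and equal prices. Property 1 bounds the boundary terms. Since $u_i^-$ is predictable, the compensation formula for Poisson processes and property 3 give $\mathbb E\int\|u_i^-\|\,\|d\varphi_i\|\le K\,\mathbb E\int\|u_i\|\,dt$. ∎

The logarithms in (2) come from test prices with large $L$ and bounded $K$. Let $\psi(z)=\operatorname{sign}(z)\log(1+|z|)$.

**Proposition 8.** Let $1\le Z\le n/2$. Let a fixed set of labels hold numbers $z_i$, initially zero, which are averaged whenever two of these labels meet. Suppose that other events, called *injections*, occur at each of these labels at rate at most $1/Z$. An injection at $i$ multiplies all the $z_j$ by $1-Z/n$, and then overwrites $z_i$ with a value in $[-Z,Z]$. Then $|\psi(z_i)|\le\psi(Z)$, and $\psi(z_i)$ has variation rate at most $6$.

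*Proof.* Both operations preserve the inequalities $|z_i|\le Z$ and $\sum_j|z_j|\le n$. The function $\psi$ is $1$-Lipschitz, and $|\psi(z)-\psi(\theta z)|\le\log(1/\theta)$ for $0<\theta\le1$.

Averaging with $j$ thus changes $\psi(z_i)$ by at most $\log2+|z_j|/2$, which contributes at most $\log 2+1$ to the variation rate. Injections at other labels have total rate at most $n/Z$ and change $\psi(z_i)$ by at most $2Z/n$, which contributes at most $2$. Injections at $i$ contribute at most $2\psi(Z)/Z\le2$. ∎

### B. Lower bound for all algorithms

**Theorem 2.** Under Assumptions 2 and 3, for every $d\ge1$ there is a replacement rule satisfying Assumption 1 under which every algorithm has $\overline G\ge c\,\Phi_d(\rho)$. The rule depends neither on the algorithm nor on the meetings.

*Proof.* By (11), it suffices to bound $\overline M$ from below.

**One resource.** Give each initial agent and each newcomer the set $Y_i=\{\mu_i\}$, with an independent uniform sign $\mu_i$. The optimal cost per agent is $|\operatorname{av}(\mu)|$, whose expectation is at most $n^{-1/2}$.

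Apply Proposition 8 to all labels with $Z=1/\rho$, treating a replacement of $i$ as an injection of $Z\mu_i^{\rm new}$. Then $\varphi_i=\psi(z_i)$ is an $(L,6)$-test price with $L=\log(1+1/\rho)$. Each replacement contributes $L\mu_i^{\rm new}(\mu_i^{\rm new}-\mu_i^{\rm old})$ to the sum in (12), and this has mean $L$. The left side of (12) is therefore $\rho TL$. Taking $T=L$ and averaging over $t$ gives $\overline M\ge\rho L/8$.

**A construction for several resources.** Fix a unit vector $e$, a time $T$ and a fraction $\eta\le1/2$ such that

$$
\gamma:=\rho T/\eta\le1 .
$$

Call $\eta n$ of the labels *flexible*, and split them into two or three equal groups. Assign to the groups unit vectors that are orthogonal to $e$ and sum to zero. Let $v_i$ be the vector of the group of $i$. Every agent with flexible label $i$ has

$$
Y_i=\{s(v_i+\gamma e):|s|\le1/2\},
$$

and we write $y_i=s_i(v_i+\gamma e)$.

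The other labels are *rigid*, with $Y_i=\{\mu_ie\}$. Initially $\mu_i=0$, and a rigid newcomer at time $t$ receives

$$
\mu_i=\frac{\rho T}8\sin\frac{\pi t}T+\frac\pi8\cos\frac{\pi t}T\ \in[-1,1].
$$

The mean of $\mu_i(t)$ relaxes towards this value at rate $\rho$, which gives $\mathbb E\mu_i(t)=\frac{\rho T}8\sin(\pi t/T)$. Define

$$
D=\frac1n\sum_{\rm rigid}\mu_i,\qquad\Sigma=\frac1n\sum_{\rm flexible}s_i,\qquad
\Lambda(t)=\big|\mathbb E[\Sigma(t+T)-\Sigma(t)]\big| .
$$

To bound the optimal cost, give all flexible agents the coordinate $s=-\mathbb ED/(\gamma\eta)\in[-1/8,1/8]$. The operating points then have mean $(D-\mathbb ED)e$. Subtracting this mean from each of them yields a feasible allocation with cost at most $|D-\mathbb ED|$ per agent. The $\mu_i(t)$ are independent, so this has expectation at most $n^{-1/2}$, as required for (11).

The budget constraint in direction $e$ gives $|\gamma\Sigma+D|\le|u|_1$. Consequently

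$$
\frac{\rho T}8\Big|\sin\frac{\pi t}T\Big|\le|\mathbb ED(t+T)-\mathbb ED(t)|\le\gamma\Lambda(t)+M(t)+M(t+T).
$$

Averaging over $t$ and using $4\pi<13$, we obtain

$$
\frac{\rho T}{13}\le\gamma\,\overline\Lambda+2\overline M . \tag{13}
$$

It remains to bound $\overline\Lambda$, which measures how fast the flexible agents move.

**Three or more resources.** Take three groups with vectors at mutual angles of $120^\circ$. Choose $\eta\in[1/4,1/2]$ and $T=\rho^{-1/2}$, so that $\gamma T\le4$.

Prices start at zero and are constant between meetings. At a meeting, both participants take the price

- $0$, if both are rigid;
- $v_i$, if $i$ is flexible and its partner is rigid or in the same group;
- $2(v_i+v_j)$, if they are flexible and in different groups.

This is a $(2,4)$-test price orthogonal to $e$. After each meeting of a flexible agent, $\langle\varphi_i,v_i\rangle=1$. Hence $\langle\varphi_i,dy_i\rangle$ equals $ds_i$ for flexible agents and $0$ for rigid ones, and the left side of (12) is $\Lambda(t)$. We get $\overline\Lambda\le8T\,\overline M$, and (13) gives $\sqrt\rho/13\le34\,\overline M$.

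**Two resources.** Take two groups with vectors $\pm v$, and choose

$$
T=\Big(\frac{\log(1/\rho)}\rho\Big)^{1/3},\qquad\frac1{208\,T}\le\eta\le\frac1{104\,T},\qquad Z=\frac1{2\eta},\qquad L=\psi(Z).
$$

By Assumption 3, we can make $\eta n$ an even integer, and we have $\gamma\le1$, $Z\le n/2$ and $\frac13\log(1/\rho)\le L\le T$. Any agent meets flexible agents at rate at most $2\eta=1/Z$.

For a flexible label $i$, let $q_i$ be the time since it last met another flexible label, capped at $L$, with $q_i=L$ before the first such meeting. Set $\varphi_i=q_iv_i$. Its variation rate is at most $1+L/Z\le2$.

For the rigid labels, set $\varphi_j=\psi(z_j)v$ with $z$ as in Proposition 8. A meeting of $j$ with a flexible label $i$ is an injection at $j$, with the value that makes $\varphi_j=\varphi_i$.

Prices agree after all three kinds of meeting, so $\varphi$ is an $(L,6)$-test price. The integrand in (12) is $q_i\,ds_i$ for flexible agents and $0$ for rigid ones.

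We now compare $q_i\,ds_i$ with $L\,ds_i$. From one reset of $q_i$ until just before the next, the weight $L-q_i$ is nonincreasing, lies in $[0,L]$, and vanishes after time $L$. All partial sums of the increments of $s_i$ lie in $[-1,1]$. Abel summation on each such interval gives

$$
\Big|\int_{(t,t+T]}(L-q_i)\,ds_i\Big|\le LN_i ,
$$

where $N_i$ counts the resets in $(t-L,t+T]$. We have $\mathbb EN_i\le4\eta T$, and there are $\eta n$ flexible labels. Dividing (12) by $L$ and averaging over $t$ therefore yields

$$
\overline\Lambda\le\frac{8T}L\,\overline M+4\eta^2T .
$$

Our parameters satisfy $4\gamma\eta^2T=4\rho\eta T^2\le\rho T/26$ and $\gamma T/L\le208\rho T^3/L\le624$. Then (13) gives $\overline M\ge c\rho T=c\,\Phi_2(\rho)$. ∎

Theorems 1 and 2 together establish (2). They also show that central control improves the worst-case gap by at most a constant factor.

The lower bounds persist for smooth, strongly convex costs of the kind used in [1], [2]. Replace each $f_i$ above by its Moreau envelope with parameter $\rho$, and add $\frac\rho2\|x\|^2$. The new cost has condition number at most $1+\rho^{-2}$, a minimizer in $B$, and gradient norm at most $1+\rho$ on $B$. It is at least $f_i-\rho/2$ everywhere. It is at most $f_i+9\rho/2$ on $3B$, which contains the comparison allocations. Hence $\overline G\ge\overline M-6\rho$, and the lower bound $c\,\Phi_d(\rho)$ remains valid.

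### C. Comparison with Random Coordinate Descent

Fix a selection of subgradients $f_i'$. At a meeting, RCD with step size $h$ performs

$$
x_i\leftarrow x_i-\frac h2\big(f_i'(x_i)-f_j'(x_j)\big)
$$

and the symmetric update for $j$. The following result is proved in the Appendix.

**Theorem 3.** Under Assumptions 2 and 3, let $h>0$ be any constant step size, possibly depending on $n$, $d$ and $\rho$. There is a replacement rule satisfying Assumption 1 under which RCD has $\overline G\ge c\rho^{1/2}$ if $d=1$, and $\overline G\ge c\rho^{1/3}$ if $d\ge2$.

## VI. Conclusion

For large open systems with complete topology, rare replacements and the costs of Assumption 1, we have determined the order of the optimal steady-state gap, including its logarithmic factors. It depends on neither the number of agents nor any condition number, and it takes three different forms according to the number of resources. RCD with a constant step size attains none of them.

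Our algorithm serves to establish these rates, and we have not tried to reduce its communication or computation. We do not know whether the rates can be reached with messages of $O(d)$ numbers or without a common clock. Hard constraints on the allocations, other graphs, and meetings of more than two agents also remain open.

## Appendix: Proof of Theorem 3

We keep the notation of Section V and bound $\overline M$ from below.

*Large steps.* Let $Y_i=\{\mu_ie\}$, with independent $\mu_i$ uniform on $[-1,1]$ for initial agents and newcomers. The expected optimal cost per agent is at most $n^{-1/2}$. Almost surely no $\mu_i$ belongs to $h\mathbb Z$. By induction, all subgradients used are $\pm e$ and every $x_i$ stays in $h\mathbb Z e$. Hence

$$
M(t)\ge\mathbb E\operatorname{dist}(\mu_i,h\mathbb Z)\ge\min\{h,1\}/8 .
$$

This settles $h\ge\rho^{1/2}$ for $d=1$, and $h\ge\rho^{1/3}$ for $d\ge2$.

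*Small steps, $d=1$.* Let $h<\rho^{1/2}$, keep the same instance, and take $t\ge T=1/(4\sqrt\rho)$. Label $i$ is replaced during $(t-T,t]$ with probability at least $\rho T/2$. Given this event, $\mu_i(t)$ is independent of $x_i(t-T)$, so their expected distance is at least $1/2$. The expected movement of $x_i$ over the interval is at most $hT\le1/4$. Thus $M(t)\ge\rho T/8=\sqrt\rho/32$.

*Small steps, $d\ge2$.* Let $h<\rho^{1/3}$. Use the construction leading to (13), with two groups of vectors $\pm v$, with $\eta\in[1/4,1/2]$, and with $T=\rho^{-2/3}/208$. Then $\gamma\le4\rho T\le\rho^{1/3}$.

Abbreviate $f_i'=f_i'(x_i)$. This vector has norm at most $1$, is normal to $Y_i$ at $y_i$, and satisfies $u_i=\|u_i\|f_i'$. For a flexible agent, let $b_i=\langle v_i,f_i'\rangle$. Normality gives

$$
s_i\langle v_i+\gamma e,f_i'\rangle=\tfrac12|\langle v_i+\gamma e,f_i'\rangle| ,
$$

so $s_ib_i\ge|b_i|/2-\gamma$. It follows that $\langle v,x_i\rangle\langle v,f_i'\rangle$ is at least $|b_i|/2-\gamma$ for flexible agents, and at least $0$ for rigid ones.

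Since $\operatorname{av}(x)=0$, the drift of $\frac1n\sum_i\langle v,x_i\rangle^2$ is at most

$$
h^2-\frac h{n-1}\sum_i\langle v,x_i\rangle\langle v,f_i'\rangle .
$$

That process is nonnegative and starts at zero. Hence the average of $\frac1{n-1}\mathbb E\sum_{\rm flexible}|b_i|$ over any interval $[0,H]$ is at most $2(h+\gamma)$.

Now let $\Sigma'=\frac1n\sum_{\rm flexible}\langle v_i,x_i\rangle$, so that $|\Sigma'-\Sigma|\le|u|_1$. Because the $v_i$ sum to zero, the drift of $\Sigma'$ is $-\frac h{2(n-1)}\sum_{\rm flexible}b_i$. Therefore

$$
\overline\Lambda\le2\overline M+Th(h+\gamma)\le2\overline M+\frac1{104}.
$$

Inserting this in (13) gives $\rho T/13\le4\overline M+\rho T/26$. We conclude that $\overline M\ge\rho T/104\ge c\rho^{1/3}$. ∎
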